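# How far beyond the follow-up can temporal-consistent survival analysis predict?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ copies of an unknown Markov chain with $d$ non-terminal states, each for at most $L$ jumps, and ask up to which horizon $k$ its hitting-time distribution can be estimated. A single example decides the answer. Take the chain that crosses $d$ stages in a row, and slow it down until one uncensored record is expected in the sample. Its probability of terminating within $k$ jumps is the minimax squared Hellinger risk up to a factor $O(d^3)$, and the temporal-consistent estimator attains this risk. For fixed $d$, the predictable horizons are $k=o(Ln^{1/d})$. For $d\to\infty$ with $d=n^{o(1)}$, there is an explicit sharp threshold. The proof rests on a new comparison between the hitting times of arbitrary finite chains and negative binomial laws. We also treat covariates, and show that the exponent $1/d$ drops to $1/(4d-3)$ when the intermediate states are not recorded.

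*Some key words:* Survival analysis, multi-state model, first hitting time, insufficient follow-up, phase-type distribution, minimax risk.

## 1 Introduction

Without a model, censored data do not determine a survival curve past the end of the follow-up. Time-homogeneous multi-state models can go further, because transitions seen in different individuals can be assembled into histories longer than any in the sample. Temporal-consistent survival analysis, due to Maystre and Russo [13], uses this structure. Escobar-Bach, Popier and Sahin [6] extend it to continuous time, with covariates and cured individuals. They estimate the first $k$ probabilities of the number of jumps to the terminal set. In their simulations, $k=130$ while individuals are followed for about seven jumps.

The risk bound of [6] assumes that the mean number of visits to each state is bounded from below. Horizon-free bounds in offline reinforcement learning [17] use similar coverage conditions. When all individuals enter in the same state, a short follow-up is exactly what destroys coverage, since late stages are rarely reached. Other related works study the asymptotic gain of temporal differences on complete trajectories [5], parameter recovery from many trajectories [18], and divergence rates from one trajectory [2]. They do not determine how far one can extrapolate.

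The underlying probabilistic problem is to bound a hitting probability at a late time by its value at an early time. Among phase-type laws of order $d$, the Erlang law has the smallest coefficient of variation [1] and, for a given mean, is minimal in the convex order [15]. The closest result on lower tails is the steepest increase property of O'Cinneide [16] and Yao [19]. It implies that such a distribution function satisfies $F(t)\le (t/s)^dF(s)$ for $s\le t$. In discrete time, Li, Wang and Yang [11] compare reaching probabilities within $L$ and $4L$ steps up to a factor $\exp(O(d\log d))$. These inequalities are linear in the early probability. They lose a factor exponential in $d$ when the late probability is of order one, which is the case that decides predictability.

In this article, we ask how many of the coefficients of [6] can be estimated when nothing is assumed about the transition matrix. We prove a non-linear comparison that is exact up to a factor linear in $d$. From it we obtain the minimax risk for all $n$, $d$, $L$ and $k$, up to a polynomial in $d$. When $d\to\infty$ and $d=n^{o(1)}$, prediction breaks down at the solution $k^*$ of
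$$
d\log\frac{k^*}{L}+(L-d)\log\frac{1-d/L}{1-d/k^*}=\log n. \tag{1}
$$
For instance, if $L\gg d\gg\log n$, one can predict about $L\sqrt{2\log n/d}$ jumps past the follow-up. A bound of steepest increase type would reach only $L\log n/d$.

Section 2 contains the model, the comparison and the main statistical results. Section 3 adds a covariate, and Section 4 measures what is lost when the intermediate states are discarded. The proofs are collected in Section 5.

## 2 Model description and inference

### 2.1 Model

We use the model of [6], at first without covariate. A Markov chain $Y$ on a finite set $\mathcal X$ has transition matrix $p$ and terminal set $A$, with $|\mathcal X\setminus A|=d$. It starts from a fixed state $x_0\notin A$. Its jumps, which may be self-loops, occur at the times $(E_i)$ of an independent Poisson process of rate $\lambda$. Set
$$
S=\inf\{j\ge0:Y_j\in A\},\qquad c_j=\mathbb P(S=j),\qquad F(j)=\mathbb P(S\le j).
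$$
The value $S=+\infty$ is allowed and represents cure. The survival time $E_S$ has density $\sum_j c_j\lambda^jt^{j-1}e^{-\lambda t}/(j-1)!$. We study the coefficients $c_j$ and do not estimate $\lambda$. Our lower bounds hold even if $\lambda$ is known.

The follow-up $L\ge d$ is an integer random variable, independent of the chain and of its jump times. With $M=L\wedge S$ and $\delta=\mathbf 1_{\{S\le L\}}$, a record is $(E_M,\delta,Y_0,\dots,Y_M)$, and we observe $n$ independent records. We merge $A$ into one absorbing state, which changes neither the coefficients nor their estimator below. The set of all resulting matrices is denoted by $\mathcal P_d$.

Let $p_n(x,y)$ be the fraction of the recorded departures from $x$ that lead to $y$. If there is no such departure, set $p_n(x,x)=1$. The temporal-consistent estimator of [6] is $c_{n,j}=c_{n,j}(x_0)$, where
$$
c_{n,0}(x)=\mathbf 1_{\{x\in A\}},\qquad c_{n,j}(x)=\mathbf 1_{\{x\notin A\}}\sum_y p_n(x,y)c_{n,j-1}(y).
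$$
This is the law of $S$ under $p_n$. Computing it requires only the terminal states that were observed.

For two laws on a finite set, write $H(\mu,\mu')=1-\sum_i\sqrt{\mu_i\mu'_i}$ for the squared Hellinger distance. An estimated law of $S$, with distribution function $\widehat F$, is assessed by two losses:

- $\mathcal H_k$, the value of $H$ between the true and estimated laws of $S\wedge(k+1)$;
- $\Delta_k=\max_{j\le k}|\widehat F(j)-F(j)|$, which satisfies $\Delta_k^2\le2\mathcal H_k$.

A sequence of horizons $k=k_n$ is *predictable* if some estimator satisfies $\sup_{p\in\mathcal P_d}\mathbb E[\Delta_k]\to0$. Here $d$ and $L$ may depend on $n$.

**Notation.** $C$ denotes universal constants, and $C_d$ constants that depend only on $d$.

### 2.2 Comparison with the progressive chain

The *progressive chain* of speed $u$ follows the route $1\to2\to\dots\to d\to A$. At each jump it advances with probability $u$ and otherwise stays in place. Its hitting time has distribution function
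$$
b_j(u)=\mathbb P(\mathrm{Bin}(j,u)\ge d).
$$
For $k\ge d$, define $\Psi:[0,1]\to[0,1]$ by
$$
\Psi\big(\mathbb E[b_{L\wedge k}(u)]\big)=b_k(u),\qquad 0\le u\le1,
$$
and set $\Psi=1$ on $[1,\infty)$. Since $b_j'(u)=d\binom jd u^{d-1}(1-u)^{j-d}$, the ratio $\mathbb E[b'_{L\wedge k}]/b_k'$ is non-decreasing. Hence $\Psi$ is non-decreasing and concave, with $\Psi(0)=0$. In particular, $\Psi(tv)\le t\Psi(v)$ for $t\ge1$.

The next theorem says that a chain which is behind the progressive chain at the end of the follow-up cannot be far ahead of it later.

**Theorem 2.1.** *Consider any finite Markov chain started outside $A$. Assume that $A$ is accessible from at most $d$ states of $\mathcal X\setminus A$. Then for every $k\ge d$,*
$$
F(k)\le 31d\,\Psi\big(\mathbb E[F(L\wedge k)]\big).
$$
*In particular, for integers $d\le L\le k$ and $u\in[0,1]$,*
$$
F(L)\le b_L(u)\quad\Longrightarrow\quad F(k)\le31d\,b_k(u). \tag{2}
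$$

**Remark 2.1.** The factor $31d$ cannot be replaced by a constant. Section 5.1 shows that it must be at least $\sqrt d/8$ when $d$ is a square.

**Remark 2.2.** Sampling on finer and finer time grids carries (2) over to continuous phase-type laws of order $d$ with arbitrary rates. If $G_d$ is the Gamma$(d,1)$ distribution function, then $F(s)\le G_d(\theta s)$ implies $F(t)\le31d\,G_d(\theta t)$ for $t\ge s$. So if $F(t)\ge1/2$ and $s/t$ is fixed,
$$
F(s)\ge (s/t)^d\,e^{d(1-s/t)-o(d)}.
$$
The Erlang law attains this exponent. The steepest increase property gives only $(s/t)^d/2$.

Theorem 2.1 also controls estimation errors. Let $H_j(p,q)$ be the value of $H$ between the laws of $(Y_0,\dots,Y_j)$ under two matrices $p$ and $q$, both started at $x_0$. By a formula of Kazakos [10], $j\mapsto H_j(p,q)$ is itself the distribution function of a hitting time.

**Proposition 2.1.** *If all but at most $d$ states are absorbing for both $p$ and $q$, then*
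$$
H_k(p,q)\le31d\,\Psi\big(\mathbb E[H_{L\wedge k}(p,q)]\big).
$$

### 2.3 Temporal consistency and prediction horizon

Set $\rho_n=\Psi(1/n)$. When $L\le k$, this is the probability that the progressive chain terminates within $k$ jumps, at the speed for which one uncensored record is expected among $n$.

**Theorem 2.2.** *For all $n\ge1$ and $k\ge d$, the temporal-consistent estimator satisfies*
$$
\sup_{p\in\mathcal P_d}\mathbb E[\mathcal H_k]\le\sup_{p\in\mathcal P_d}\mathbb E[H_k(p,p_n)]\le Cd^3\rho_n .
$$
*If the horizon lies beyond the follow-up, in the sense that $\mathbb P(L>k)\le1/(4n)$, then every estimator satisfies*
$$
\sup_{p\in\mathcal P_d}\mathbb E[\mathcal H_k]\ge\frac{\rho_n}{64},\qquad \sup_{p\in\mathcal P_d}\mathbb E[\Delta_k]\ge\frac{\rho_n}{16}.
$$

No condition on coverage, accessibility or decay of the coefficients is needed. We do not claim that the power $d^3$ is optimal, but it is small enough to locate the horizon.

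**Theorem 2.3.** *Let $L$ be deterministic and $d\le L\le k$.*

*(i) We have*
$$
\frac12\min\Big\{1,\frac1n\Big(\frac{k}{eL}\Big)^d\Big\}\le\rho_n\le\frac1n\Big(\frac{ek}{L}\Big)^d .
$$
*Thus, for fixed $d$, the horizon $k$ is predictable if and only if $k=o(Ln^{1/d})$.*

*(ii) Let $d\to\infty$ with $\log d=o(\log n)$, and let $k^*>L$ solve (1). For any fixed $\varepsilon\in(0,1)$, the horizons $k\le L+(1-\varepsilon)(k^*-L)$ are predictable by the temporal-consistent estimator. The horizons $k\ge k^*$ are not predictable.*

When $L/d\to\infty$, expanding (1) gives three regimes.

| Number of states | Critical horizon |
|---|---|
| $1\ll d\ll\log n$ | $k^*\sim eLn^{1/d}$ |
| $(\log n)/d\to\gamma\in(0,\infty)$ | $k^*\sim rL$, where $r>1$ and $\log r-1+1/r=\gamma$ |
| $\log n\ll d=n^{o(1)}$ | $k^*-L\sim L\sqrt{2\log n/d}$ |

**Remark 2.3.** The cure rate estimator of [6] is $1-\sum_{j\le k}c_{n,j}$. Below the threshold, it estimates $\mathbb P(S>k)$ uniformly over $\mathcal P_d$. The lower bound comes from two chains that are hard to distinguish and have cure rates $0$ and $1$.

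## 3 Kernel based approach

Now let each record carry a covariate $Z$, uniform on $[-1,1]^\nu$. Given $Z=z$, the transition matrix is $p_z\in\mathcal P_d$. As in [6], we impose a Hölder condition.

**Assumption $(\mathcal H)$.** For some $0<\alpha\le1$, $|p_z(x,y)-p_{z'}(x,y)|\le\|z-z'\|_\infty^\alpha$ for all $x,y,z,z'$.

The target is the law of $S$ given $Z=0$. With the uniform kernel, the estimator of [6] is that of Section 2.1 applied to the records with $\|Z\|_\infty\le h$.

**Theorem 3.1.** *Let $L$ be deterministic and $d\le L\le k$. Up to constants depending only on $d,\alpha,\nu$, the minimax value of $\mathbb E[\mathcal H_k]$ under $(\mathcal H)$ is*
$$
\min\Big\{1,\ \frac{k^{d+\nu/\alpha}}{nL^d}\Big\}^{\alpha/(\alpha+\nu)}.
$$
*The kernel estimator attains it with $h^{\alpha+\nu}=\min\{1,k^{d-1}/(nL^d)\}$.*

For bounded $L$, the covariate therefore shortens the horizon as much as $\nu/\alpha$ additional states would.

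## 4 Records without intermediate states

One can also extrapolate by fitting a phase-type law to the censored times alone, as in the cure models of [4]. The model is the same, but the visited states are not observed. The next result measures their value.

**Theorem 4.1.** *Suppose that each record is reduced to $(E_M,M,\delta)$. Let $L$ be deterministic and $2d-1\le L\le k$. Up to constants depending only on $d$, the minimax value of $\mathbb E[\Delta_k^2]$ over $\mathcal P_d$ is*
$$
\min\Big\{1,\ \frac1n\Big(\frac kL\Big)^{4d-3}\Big\}.
$$
*If instead $L\le2d-2<k$, then $F(k)$ is not identifiable.*

For fixed $d$, discarding the states thus reduces the critical ratio $k/L$ from $n^{1/d}$ to $n^{1/(4d-3)}$. The lower bound uses moment matching, as for finite mixtures, where the exponent is $4d-2$ [7]. The difference of one arises because slow chains produce few events, which lowers the sampling noise.

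## 5 Proof

### 5.1 Proof of Theorem 2.1

The first lemma combines two known devices: the loop-erasure decomposition, used for reversible chains in [14], and a mixture representation of convolutions of the kind used in [20].

**Lemma 5.1.** *Under the assumptions of Theorem 2.1, the law of $S$ is a mixture of the point mass at $+\infty$ and of laws of variables*
$$
m+\xi_1+\dots+\xi_K. \tag{3}
$$
*In each of these, $m\in\{1,\dots,d\}$ is constant, the $\xi_i$ are i.i.d. positive integers, and $K$ is independent of them with $\mathbb P(K=j)=\binom{j+d-1}{j}u^d(1-u)^j$ for some $u\in(0,1]$.*

*Proof.* On $\{S<\infty\}$, set $x_1=x_0$. Let $x_{i+1}$ be the state that follows the last visit to $x_i$ before $S$, and stop when $x_{m+1}\in A$. The states $x_1,\dots,x_m$ are distinct and lead to $A$, so $m\le d$.

Fix a sequence $\gamma=(x_1,\dots,x_{m+1})$ of positive probability. The paths that produce $\gamma$ are uniquely the concatenations, over $i=1,\dots,m$, of a loop at $x_i$ avoiding $A\cup\{x_1,\dots,x_{i-1}\}$ and the step $x_i\to x_{i+1}$. Let $r_i(s)$ be the generating function of the first return to $x_i$ under this restriction. Then $r_i(1)<1$, and the loops at $x_i$ have generating function $1/(1-r_i(s))$. For $s\in[0,1]$, this gives
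$$
\mathbb E[s^S\mid\gamma]=s^m\prod_{i=1}^d\frac1{1+\psi_i(s)},\qquad \psi_i(s)=\frac{r_i(1)-r_i(s)}{1-r_i(1)},
$$
where $\psi_i=0$ for $i>m$.

Let $\theta$ be uniform on the simplex of probability vectors of length $d$. Integrating $\exp(-\sum a_it_i)$ over $\mathbb R_+^d$ in polar coordinates shows that $\prod a_i^{-1}=\mathbb E[(\sum\theta_ia_i)^{-d}]$ for $a_i>0$. Hence
$$
\mathbb E[s^S\mid\gamma]=s^m\,\mathbb E\Big[\Big(1+\sum_i\theta_i\psi_i(s)\Big)^{-d}\Big].
$$
For fixed $\theta$, we have $\sum_i\theta_i\psi_i(s)=a(1-g(s))$, where $a\ge0$ and $g$ is the generating function of a law on $\{1,2,\dots\}$. Finally, $s^m(1+a(1-g(s)))^{-d}$ is the generating function of (3) with $u=1/(1+a)$. ∎

**Lemma 5.2.** *Let $L<k$ be deterministic. Let $d\le\ell\le\ell'$ be integers such that*
$$
\frac{\ell'-i}{\ell-i}\le\frac{k-i}{L-i},\qquad 0\le i<d.
$$
*Then $b_{\ell'}(u)\le\Psi(b_\ell(u))$ for all $u\in[0,1]$.*

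*Proof.* Let $e_0,\dots,e_{d-1}$ be independent standard exponential variables, and let $t=-\log(1-u)$. The representation of exponential order statistics by their spacings gives
$$
b_j(u)=\mathbb P\Big(\sum_{i<d}\frac{e_i}{j-i}\le t\Big).
$$
Let $\mu$ be the law of $(e_i)$, and $\mu'$ the law of $(e_i(L-i)/(k-i))$. The set $\mathcal D=\{v\in\mathbb R_+^d:\sum v_i/(\ell-i)\le t\}$ has $\mu(\mathcal D)=b_\ell(u)$. By the hypothesis, $\mu'(\mathcal D)\ge b_{\ell'}(u)$.

The density $d\mu'/d\mu$ is proportional to $\exp(-(k-L)\sum v_i/(L-i))$. By the Neyman–Pearson lemma, the sets $\{\sum v_i/(L-i)\le t'\}$ maximize $\mu'$ for a given value of $\mu$. Their measures are $b_L(u')$ under $\mu$ and $b_k(u')$ under $\mu'$, with $u'=1-e^{-t'}$. Therefore $\mu'(\mathcal D)\le\Psi(\mu(\mathcal D))$. ∎

We now prove the theorem for deterministic $L<k$; the case $L=k$ is immediate. Since $\Psi$ is concave, the inequality $F(k)\le31d\,\Psi(F(L))$ is preserved by mixtures. By Lemma 5.1, we may assume that $S$ has the form (3). Set
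$$
\sigma_j=\xi_1+\dots+\xi_j,\qquad w=L-m+1,\qquad r=\frac{k-m+1}{w},\qquad N=\min\{j:\sigma_j\ge w\}.
$$
Then $1\le N\le w$ and $\mathbb P(K<j)=b_{d-1+j}(u)$. It follows that
$$
F(L)=\mathbb P(K<N)=\mathbb E[b_{d-1+N}(u)],\qquad F(k)=\mathbb P(\sigma_K<rw).
$$

**Rescaling the number of loops.** For $1\le j\le w$, take $\ell=d-1+j$ and $\ell'=d-1+\lfloor rj\rfloor$. For $0\le i<d$ and $i'=d-1-i$,
$$
\frac{\ell'-\ell}{\ell-i}\le\frac{(k-L)j}{w(j+i')}\le\frac{k-L}{w+i'}\le\frac{k-L}{L-i}.
$$
So Lemma 5.2 applies, and Jensen's inequality gives
$$
\pi:=\mathbb P(K+1\le rN)=\mathbb E[b_{d-1+\lfloor rN\rfloor}(u)]\le\Psi(F(L)). \tag{4}
$$
It remains to show that $F(k)\le31d\,\pi$.

**Discarding loops.** We claim that for integers $0\le i<j$,
$$
\mathbb P(\sigma_j<rw)\le\frac{j}{j-i}\,\mathbb P(rN\ge i+1). \tag{5}
$$
Let $l=\lceil(i+1)/r\rceil-1$. Then $\{rN\ge i+1\}=\{\sigma_l<w\}$, $lr<i+1$ and $l<j$. The claim is trivial if $l=0$.

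Otherwise, we use the circle method of [9]. Place $\xi_1,\dots,\xi_j$ on a circle, and consider the $j$ sums of $l$ consecutive terms. Each has the law of $\sigma_l$, and their total is $l\sigma_j$. On $\{\sigma_j<rw\}$ this total is less than $(i+1)w$, so at least $j-i$ of the sums are less than $w$. Taking expectations proves (5).

**Summation.** For $j\ge1$, choose $i=i(j)=\lfloor jd/(d+1)\rfloor<j$. Each value of $i$ is taken at most twice, and
$$
\mathbb P(K=j)\le\Pi_j\,\mathbb P(K=i),\qquad \Pi_j=\prod_{l=i+1}^j\Big(1+\frac{d-1}{l}\Big).
$$
If $j\le d+1$, then $i=j-1$ and $\Pi_j\,j/(j-i)=j+d-1\le2d$.

If $j>d+1$, then $i\ge d$ and $j/(d+1)\le j-i\le1+(i+1)/d$. In that case $\Pi_j\le\exp((j-i)(d-1)/(i+1))\le e^2$.

In both cases, $\Pi_j\,j/(j-i)\le e^2(d+1)$. Using (5) and $\mathbb P(K=0)\le\pi$, we obtain
$$
F(k)\le\mathbb P(K=0)+2e^2(d+1)\sum_{i\ge0}\mathbb P(K=i)\,\mathbb P(rN\ge i+1)\le\big(1+2e^2(d+1)\big)\pi\le31d\,\pi .
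$$
Together with (4), this proves the theorem for deterministic $L$.

**Random follow-up.** Choose $u$ such that $\mathbb E[F(L\wedge k)]=\mathbb E[b_{L\wedge k}(u)]$. Some integer $\ell\in[d,k]$ then satisfies $F(\ell)\le b_\ell(u)$, and (2) gives $F(k)\le31d\,b_k(u)$. ∎

**The example of Remark 2.1.** Let $d=m^2$, and put in series $m$ deterministic paths of $m$ states. From the last state of each path, the chain restarts that path with probability $1/2$ and otherwise moves on. For $L=d+m-1$ and $k=L+1$,
$$
F(L)=2^{-m},\qquad F(k)=(1+m/2)2^{-m}.
$$
Let $u$ satisfy $b_L(u)=2^{-m}$. Markov's inequality gives
$$
2^{-m}=\mathbb P(\mathrm{Bin}(L,1-u)<m)\le\exp\big(m-(1-e^{-1})L(1-u)\big),
$$
so $L(1-u)\le3m$. For the progressive chain, $\mathbb P(S=k)/\mathbb P(S=L)=L(1-u)/m\le3$. Hence $b_k(u)\le4\cdot2^{-m}$ and $F(k)/b_k(u)\ge\sqrt d/8$.

### 5.2 Proof of Proposition 2.1

The matrix $R(x,y)=\sqrt{p(x,y)q(x,y)}$ is substochastic, and summing over paths gives $1-H_j(p,q)=(R^j\mathbf 1)(x_0)$. Send the missing mass of each row to a new absorbing state $\partial$. Then $H_j(p,q)$ is the probability that this chain reaches $\partial$ within $j$ steps. A state that is absorbing for both $p$ and $q$ cannot reach $\partial$. Theorem 2.1 therefore applies with terminal set $\{\partial\}$. ∎

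### 5.3 Technical lemmas

The first lemma is a discrete bound in the spirit of the Hellinger process inequalities of [8, Chapter V]. For a non-terminal state $x$, let $U^x$ be the number of departures from $x$ among the first $L\wedge k$ jumps under $p$. Set $g_x(t)=\mathbb E[\min(1,tU^x)]$.

**Lemma 5.3.** *Let the terminal states be absorbing for $p$ and $q$, and set $h_x=H(p(x,\cdot),q(x,\cdot))$. Then*
$$
\mathbb E[H_{L\wedge k}(p,q)]\le12\sum_{x\notin A}g_x(h_x).
$$

*Proof.* Work under $p$. Write $L$ for $L\wedge k$, and include $L$ in the initial $\sigma$-field. Set
$$
W_j=\prod_{i<j}\sqrt{\frac{q(Y_i,Y_{i+1})}{p(Y_i,Y_{i+1})}},\qquad V=\sum_{j<L}h_{Y_j},\qquad \eta=\mathbb E[\min(1,V)].
$$
The quantity to bound is $1-\mathbb E[W_L]$, and $\eta\le\sum_xg_x(h_x)$. Moreover, $W^2$ is a supermartingale and $\mathbb E[W_{j+1}\mid\mathcal F_j]=W_j(1-h_{Y_j})$.

Let $\tau$ be the first $j$ at which $j=L$, or $W_j>2$, or $\sum_{i\le j}h_{Y_i}>1$. Then
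$$
1-\mathbb E[W_\tau]=\mathbb E\Big[\sum_{j<\tau}W_jh_{Y_j}\Big]\le2\eta,\qquad \mathbb E[(W_\tau-1)^2]\le2-2\mathbb E[W_\tau]\le4\eta .
$$
If $\tau<L$ and $W_\tau\le2$, then $V>1$. Also $v\le2(v-1)^2$ for $v\ge2$. Therefore
$$
\mathbb E[W_\tau-W_L]\le\mathbb E[W_\tau\mathbf 1_{\{\tau<L\}}]\le2\mathbb P(V>1)+2\mathbb E[(W_\tau-1)^2]\le10\eta .
$$
Adding the two bounds proves the lemma. ∎

The second lemma replaces the coverage condition. It shows that the error at a rarely visited state is offset by how rarely that state matters.

**Lemma 5.4.** *Consider an i.i.d. sequence with law $\mu$ on $s$ points. Let $h(m)$ be the value of $H$ between $\mu$ and the empirical law of the first $m$ terms, with $h(0)=1$. Let $U_1,\dots,U_n$ be i.i.d. non-negative variables, and set $g(t)=\mathbb E[\min(1,tU_1)]$. Then every integer random variable $J\ge\sum_iU_i$ satisfies*
$$
\mathbb E[g(h(J))]\le Cs/n,
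$$
*whatever the dependence between $(J,U_1,\dots,U_n)$ and the sequence.*

*Proof.* If $B$ is binomial with mean $\beta>0$, then
$$
\mathbb E[(\sqrt B-\sqrt\beta)^4]\le\min\{\mathbb E[(B-\beta)^2],\ \beta^{-2}\mathbb E[(B-\beta)^4]\}\le\min\{\beta,3+1/\beta\}\le4 .
$$
Minkowski's inequality thus gives $\mathbb E[h(m)^2]\le s^2/m^2$. The empirical laws form a reverse martingale, and $H(\mu,\cdot)$ is convex. By Doob's inequality,
$$
\mathbb E\Big[\sup_{m\ge1/t}h(m)^2\Big]\le4s^2t^2,\qquad t>0. \tag{6}
$$

Fix $y\ge1$. If $g(1)\le y/n$, then $g(h(J))\le y/n$ surely. Otherwise, choose $t\in(0,1)$ with $g(t)=y/n$. Since $e^{-v}\le1-\min(1,v)/2$ for $v\ge0$,
$$
\mathbb P(J<1/t)\le e\,\big(\mathbb E[e^{-tU_1}]\big)^n\le e^{1-y/2}.
$$
By (6), the probability that $J\ge1/t$ and $h(J)>sy^2t$ is at most $4y^{-4}$. Concavity of $g$ gives $g(sy^2t)\le sy^3/n$. In either case,
$$
\mathbb P\big(g(h(J))>sy^3/n\big)\le e^{1-y/2}+4y^{-4}.
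$$
The right side is integrable against $3y^2\,dy$ on $[1,\infty)$, which proves the lemma. ∎

### 5.4 Proof of Theorem 2.2

**Upper bound.** Following [3], attach to each non-terminal state $x$ an independent i.i.d. list with law $p(x,\cdot)$. Generate the records one after another, reading the next unused entry of this list at every departure from $x$.

Let $J_x$ be the number of entries read. If $J_x>0$, then $p_n(x,\cdot)$ is their empirical law. Moreover, $J_x$ is at least the sum of the $n$ independent copies of $U^x$ given by the records. Lemma 5.3 with $q=p_n$, followed by Lemma 5.4 with $s=d+1$, yields
$$
\mathbb E[H_{L\wedge k}(p,p_n)]\le Cd^2/n,
$$
where $L$ is independent of the sample. By Proposition 2.1 and the concavity of $\Psi$,
$$
\mathbb E[H_k(p,p_n)]\le31d\,\Psi(Cd^2/n)\le Cd^3\rho_n .
$$
Finally, $\mathcal H_k\le H_k(p,p_n)$, because $S\wedge(k+1)$ is a function of $(Y_0,\dots,Y_k)$.

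**Lower bound.** Choose $u$ with $\mathbb E[b_{L\wedge k}(u)]=1/(4n)$. By concavity, $b_k(u)\ge\rho_n/4$. Compare the progressive chain of speed $u$ with the same chain in which state $d$ is made absorbing.

Under the natural coupling, their records differ only if the first chain terminates during the follow-up. This has probability at most $1/(4n)+\mathbb P(L>k)\le1/(2n)$. The two samples therefore coincide with probability at least $1/2$.

The two values of $F(k)$ are $b_k(u)$ and $0$. The value of $H$ between the two laws of $S\wedge(k+1)$ is $1-\sqrt{1-b_k(u)}\ge b_k(u)/2$. When the samples coincide, the two losses $\Delta_k$ sum to at least $b_k(u)$. Since $\sqrt H$ is a metric, the two losses $\mathcal H_k$ then sum to at least $b_k(u)/4$. The larger of the two risks is thus at least $b_k(u)/4$ for $\Delta_k$, and at least $b_k(u)/16$ for $\mathcal H_k$. ∎

### 5.5 Proof of Theorem 2.3

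An integer mean of a binomial law is also a median, so $b_k(d/k)\ge1/2$.

**Part (i).** Concavity gives
$$
\Psi(v)\le\Psi'(0)\,v=v\binom kd\Big/\binom Ld\le v\,(ek/L)^d .
$$
For the other inequality, let $v_0=b_L(d/k)\le\binom Ld(d/k)^d\le(eL/k)^d$. Since $\Psi(v_0)\ge1/2$, concavity gives $\Psi(v)\ge\frac12\min(1,v/v_0)$. The statement on predictability follows from Theorem 2.2.

**Part (ii).** For real $x\ge d$ and $0<u\le d/x$, set
$$
I_x(u)=d\log\frac d{xu}+(x-d)\log\frac{1-d/x}{1-u},
$$
where the second term is zero if $x=d$. We use two bounds:
$$
b_j(u)\le e^{-I_x(u)}\quad(j\le x),\qquad\qquad b_L(u)\ge\frac{e^{-I_L(u)}}{4d}. \tag{7}
$$
The first is Chernoff's bound for the event that the progressive chain terminates by time $x$. For the second, note that
$$
b_L(u)\ge\mathbb P(\mathrm{Bin}(L,u)=d)=e^{-I_L(u)}\,\mathbb P(\mathrm{Bin}(L,d/L)=d).
$$
The last law has mode $d$ and, by Markov's inequality, gives mass at least $1/2$ to $\{0,\dots,2d-1\}$.

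For $x>L$, let $\Lambda(x)=I_L(d/x)$. Then
$$
\Lambda'(x)=\frac{d(x-L)}{x(x-d)}.
$$
Thus $\Lambda$ increases from $0$ to $\infty$, and (1) reads $\Lambda(k^*)=\log n$.

If $k\ge k^*$, then (7) gives $b_L(d/k)\le1/n$. Hence $\rho_n\ge1/2$, and $k$ is not predictable.

Now let $k\le\kappa:=L+(1-\varepsilon)(k^*-L)$. The function $\Omega(x)=(x-L)\Lambda'(x)$ is increasing, so
$$
\log n-\Lambda(\kappa)=\int_\kappa^{k^*}\frac{\Omega(x)}{x-L}\,dx\ge\varepsilon\,\Omega(\kappa). \tag{8}
$$
If $k^*\ge2L$, then $\Omega(k^*)\ge d/4$. Otherwise $\Lambda'\le2\Lambda'(k^*)$ on $(L,k^*]$, and so $\log n\le2\Omega(k^*)$. Since $\Omega(\kappa)\ge(1-\varepsilon)^2\Omega(k^*)$, the assumptions on $d$ imply
$$
\Omega(\kappa)/\log d\to\infty. \tag{9}
$$

Choose $u<d/\kappa$ with $I_\kappa(u)=4\log d$, and put $\theta=\log\frac{1-u}{1-d/\kappa}>0$. Direct substitution gives
$$
I_L(u)=\Lambda(\kappa)+I_\kappa(u)+(\kappa-L)\theta .
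$$
As a function of $\theta$, $I_\kappa$ vanishes at $0$ together with its derivative. Its second derivative is $d(1-u)/u^2\ge\kappa(\kappa-d)/d$. Hence $(\kappa-L)\theta\le\sqrt{2I_\kappa(u)\Omega(\kappa)}$. By (7) and (8),
$$
\log\big(nb_L(u)\big)\ge\varepsilon\,\Omega(\kappa)-4\log d-\sqrt{8\,\Omega(\kappa)\log d}-\log(4d).
$$
By (9), the right side is eventually positive. Then $\rho_n\le b_k(u)\le d^{-4}$, and Theorem 2.2 gives $\sup_p\mathbb E[\mathcal H_k]\le C/d\to0$. ∎

### 5.6 Proof of Theorem 3.1

**Upper bound.** Let $h\le1$. For non-terminal $x$, set $q(x,y)=(p_0(x,y)-h^\alpha)_+$. Send the missing mass, which is at most $(d+1)h^\alpha$, to a new absorbing state $*$. Off $*$, we have $q\le p_z$ whenever $\|z\|_\infty\le h$.

Condition on the covariates, and let $n_h$ be the number of records in the window. Generate these records as in Section 5.4, from lists with laws $q(x,\cdot)$. An individual with covariate $z$ who reads $*$ jumps according to the normalized remainder $p_z(x,\cdot)-q(x,\cdot)$, and then continues. This produces the correct law.

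Let $q_n$ be the empirical matrix of the entries read, with self-loops in the empty rows. The records stopped at their first $*$ are i.i.d. records of $q$, and each list is read at least as often as these stopped records require. The argument of Section 5.4 therefore applies, with $*$ as a second terminal state and $s=d+2$. Together with Theorem 2.3(i), it bounds the conditional mean of $H_k(q,q_n)$ by $C_d(k/L)^d/(n_h+1)$. Since $n_h\sim\mathrm{Bin}(n,h^\nu)$,
$$
\mathbb E[H_k(q,q_n)]\le C_d\,\frac{(k/L)^d}{nh^\nu}.
$$

Let $\gamma$ and $\gamma_n$ be the probabilities of reaching $*$ within $k$ steps under $q$ and $q_n$. Then
$$
\gamma\le(d+1)kh^\alpha,\qquad(\sqrt{\gamma_n}-\sqrt\gamma)^2\le2H_k(q,q_n).
$$
Off $*$, we have $q\le p_0$ and $q_n\le p_n$. Summing over the paths that avoid $*$ gives $H_k(p_0,q)\le\gamma$ and $H_k(q_n,p_n)\le\gamma_n$. The triangle inequality for $\sqrt{H_k}$ now yields
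$$
\mathbb E[\mathcal H_k]\le C_d\Big(\frac{(k/L)^d}{nh^\nu}+kh^\alpha\Big).
$$
The stated bandwidth, together with $\mathcal H_k\le1$, gives the claimed rate.

**Lower bound.** Let $u=d/k$, $\eta\in(0,1]$ and $h^\alpha=\eta u$. Take the progressive chain of speed $u$. Replace the probability of its last step either by $0$ or by $(h^\alpha-\|z\|_\infty^\alpha)_+$. Both families satisfy $(\mathcal H)$.

At $z=0$, the first family has $F(k)=0$. The second is obtained by accepting each attempt at the last step with probability $\eta$, so it has $F(k)\ge\eta\,b_k(u)\ge\eta/2$.

A union bound over the times of the $d$ advances shows that the coupled samples differ with probability at most
$$
nh^\nu\eta\binom Ldu^d\le n\,\eta^{1+\nu/\alpha}(d/k)^{\nu/\alpha}(eL/k)^d .
$$
This is at most $1/2$ when $\eta$ is a small enough constant multiple of the claimed rate. As in Section 5.4, the minimax risk is then at least $\eta/32$. ∎

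### 5.7 Proof of Theorem 4.1

**Upper bound.** Let $F^{\mathrm{emp}}$ be the empirical distribution function of $S$ on $\{0,\dots,L\}$. Let $B$ be the number of uncensored records and $G_B$ their empirical distribution function. If $F(L)>0$, set $G=F/F(L)$. Then
$$
F^{\mathrm{emp}}-F=\frac Bn(G_B-G)+\Big(\frac Bn-F(L)\Big)G .
$$
The inequality $\mathbb P(\|G_B-G\|_\infty>t\mid B)\le2e^{-2Bt^2}$ of [12] gives
$$
\mathbb E\Big[\max_{j\le L}|F^{\mathrm{emp}}(j)-F(j)|^2\Big]\le4F(L)/n .
$$
This bound is trivial if $F(L)=0$.

In the compact set $\mathcal P_d$, choose a chain whose distribution function $\widehat F$ is closest to $F^{\mathrm{emp}}$ in the maximum norm on $\{0,\dots,L\}$. Then $\mathbb E[\Delta_L^2]\le16F(L)/n$. We now bound $\Delta_k$ in terms of $\Delta_L$.

Let $Q$ and $\widehat Q$ be the non-terminal blocks of the true and fitted matrices. Set $s=\lfloor(L+1)/(2d)\rfloor\ge L/(4d)$ and $I=\lfloor k/s\rfloor\le4dk/L$. Let $z_1,\dots,z_{2d}$ be the eigenvalues of $Q^s$ and $\widehat Q^s$, all of modulus at most one. Order them so that $z_{2d}$ has the smallest modulus among those of $Q^s$.

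By the Markov property, $F(L)\le4d\max_{x\notin A}\mathbb P(S\le s\mid Y_0=x)$. The absolute value of the determinant of a non-negative matrix is at most the product of its row sums. Hence
$$
|z_{2d}|^d\le|\det Q^s|\le1-\frac{F(L)}{4d},\qquad\text{so}\qquad1-|z_{2d}|\ge\frac{F(L)}{4d^2}. \tag{10}
$$

Fix $0\le j_0<s$, and define
$$
a^{(0)}_i=(\widehat F-F)(j_0+is),\qquad a^{(l)}_i=a^{(l-1)}_{i+1}-z_la^{(l-1)}_i .
$$
Since $1-F(j)=(Q^j\mathbf 1)(x_0)$, the Cayley–Hamilton theorem gives $a^{(2d)}=0$. Thus $a_i^{(2d-1)}=z_{2d}^ia_0^{(2d-1)}$. Since $j_0+(2d-1)s\le L$, we also have $|a^{(l)}_0|\le2^l\Delta_L$ for $l<2d$.

Applying $|a_i^{(l-1)}|\le|a_0^{(l-1)}|+\sum_{i'<i}|a^{(l)}_{i'}|$ for $l=2d-1,\dots,1$ and $i\le I$, we obtain
$$
\Delta_k\le C_d\,\Delta_L\,I^{2d-2}\min\{I,(1-|z_{2d}|)^{-1}\}.
$$
If $F(L)=0$, then $\Delta_L=\Delta_k=0$. Otherwise, (10) bounds the square of the minimum by $4d^2I/F(L)$. Therefore $\mathbb E[\Delta_k^2]\le C_d(k/L)^{4d-3}/n$.

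**Lower bound.** We first note that any mixture of geometric laws on $\{1,2,\dots\}$ with parameters $a_1>\dots>a_d$ is the law of $S$ for a chain in $\mathcal P_d$. Indeed, a geometric time of parameter $a_i$ is a geometric time of parameter $a_1$, followed with probability $1-a_i/a_1$ by a new one of parameter $a_i$. The mixture therefore consists of one stage of parameter $a_1$, followed either by termination or by a mixture of the other $d-1$ laws. The claim follows by induction.

Fix a probability measure $\mu_0$ with exactly $d$ atoms in $(1,2)$. The map from weights and atoms to the moments of orders $0,\dots,2d-1$ has a non-singular confluent Vandermonde Jacobian at $\mu_0$. For $0<t\le t_0(d)$, there is thus a probability measure $\mu_t$ with $d$ atoms in $(1,2)$ whose moments agree with those of $\mu_0$ up to order $2d-2$, and whose moment of order $2d-1$ is larger by $t$.

The signed measure $\mu_t-\mu_0$ has at most $2d$ atoms and annihilates the polynomials of degree at most $2d-2$. It is therefore $t$ times a divided difference of order $2d-1$. For every smooth $\varphi$, there is $\zeta\in(1,2)$ with
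$$
\int\varphi\,d(\mu_t-\mu_0)=t\,\frac{\varphi^{(2d-1)}(\zeta)}{(2d-1)!}. \tag{11}
$$

Let $\epsilon=1/(4k)$ and $1-F_t(j)=\int(1-\epsilon x)^j\,\mu_t(dx)$. Note that $(1-2\epsilon)^k\ge1/2$. For $k\ge2d-1$, (11) gives
$$
|F_t(k)-F_0(k)|\ge\frac t2\binom k{2d-1}\epsilon^{2d-1}\ge t/C_d .
$$
If $L\le2d-2$, then $F_t=F_0$ on $\{0,\dots,L\}$. This proves the non-identifiability.

Suppose now that $L\ge2d-1$. Apply (11) to $\varphi(x)=\epsilon x(1-\epsilon x)^{j-1}$ for $j\le L$. The two values of $c_j$ differ by at most $C_d\,t\,\epsilon(\epsilon L)^{2d-2}$, and both are at least $\epsilon/2$. The two censoring probabilities differ by at most $t(\epsilon L)^{2d-1}$, and both are at least $1/2$. Given $(M,\delta)$, the time $E_M$ has the same law in both models. The $\chi^2$ divergence between the laws of one reduced record is therefore at most
$$
C_d\,t^2(L/k)^{4d-3}.
$$
Take $t^2$ to be a small enough constant multiple of $\min\{1,(k/L)^{4d-3}/n\}$. The two samples are then within total variation distance $1/2$. The two-point argument of Section 5.4 gives $\sup_p\mathbb E[\Delta_k^2]\ge t^2/C_d$ for every estimator. ∎
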